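\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{tcolorbox}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\Util}{\mathsf{Utility}}
\newcommand{\Rev}{\mathsf{Rev}}
\newcommand{\Welfare}{\mathsf{Welfare}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\mech}{\textnormal{\texttt{IntervalMechanism}}}
\newcommand{\fpa}{\textnormal{\texttt{FixedPriceAuction}}}
\newcommand{\spa}{\textnormal{\texttt{SecondPriceAuction}}}

\title{Truthful Mechanisms for Subadditive Combinatorial Auctions:\\
A Short Proof of an $O((\log\log m)^2)$-Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
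\maketitle

\begin{abstract}
Assadi, Kesselheim, and Singla gave a universally truthful, polynomial-time
mechanism for selling $m$ items to $n$ bidders with monotone subadditive
valuations. It makes at most $n$ value and demand queries, and its expected
welfare is within a factor $O((\log\log m)^3)$ of the optimum. Their proof rests
on a lemma of D\"utting, Kesselheim, and Lucier on the existence of good item
prices. We analyze a slight variant of their mechanism in about a page, with no
use of this lemma or of any substitute for it. The argument also improves the
ratio for subadditive bidders to $O((\log\log m)^2)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A combinatorial auction divides a set $M$ of $m$ items among a set $N$ of $n$
bidders. Bidder $i$ privately holds a value $v_i(S)$ for each bundle
$S\subseteq M$, and the auctioneer wants disjoint bundles $A_1,\dots,A_n$ of large
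\emph{welfare} $\sum_i v_i(A_i)$. A mechanism for this task should run in
polynomial time, which limits it to querying the valuations. It should also be
\emph{truthful}: answering the queries honestly should be a dominant strategy. A
randomized mechanism is \emph{universally truthful} if this holds for every outcome
of its coins.

How much welfare must be given up to meet both requirements? We consider this
question for \emph{subadditive} bidders, who never value a union of bundles above
the sum of their values. This class contains the XOS and the submodular valuations.
If incentives are ignored, Feige~\cite{Fei06} obtains a $2$-approximation with
demand queries. For truthful mechanisms, the ratio $O(\sqrt m)$ of Dobzinski,
Nisan, and Schapira~\cite{DNS05} was lowered to $O(\log m\log\log m)$ by
Dobzinski~\cite{Dob07}. Sublogarithmic ratios came first for XOS bidders, in the
work of Dobzinski~\cite{Dob16} and of Assadi and Singla~\cite{AS19}. Assadi,
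Kesselheim, and Singla~\cite{AKS21} then obtained $O((\log\log m)^3)$ for
subadditive bidders and $O((\log\log m)^2)$ for XOS bidders.

The proof in~\cite{AKS21} has four parts. It starts from the item prices of
D\"utting, Kesselheim, and Lucier~\cite{DKL20}, whose existence is shown using LP
duality, a zero-sum game, and a telescoping sum over $O(\log\log m)$ scales. It
rounds these prices to a grid. It then accounts for the ways in which a binary
search can hit or miss them. Finally, a separate argument removes the assumption
that the scale of the valuations is known.

\paragraph{Our Result.}
We show that the binary search can be analyzed directly, and that the other three
parts can be dropped.

\begin{tcolorbox}[colback=gray!15,colframe=gray!15]
\textbf{Main Result.} For bidders with normalized, monotone, subadditive
valuations, there is a universally truthful polynomial-time mechanism that asks
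each bidder at most one value or demand query and whose expected welfare is an
$O((\log\log m)^2)$-approximation to the optimum.
\end{tcolorbox}

Theorem~\ref{thm:main} gives the statement with explicit constants. It implies both
the subadditive and the XOS guarantee of~\cite{AKS21}. To our knowledge,
$O((\log\log m)^3)$ was the best ratio previously known for subadditive bidders.

\paragraph{Our Techniques.}
The mechanism is essentially that of~\cite{AKS21}. The bidders are split at random
into $O(\log\log m)$ groups, and each group takes part in one trial auction with
fixed item prices. Across these rounds, every item runs its own binary search: its
price goes up if it was sold and down if it was not. One trial, chosen at random,
becomes the real outcome.

The analysis in~\cite{AKS21} measures the search against target prices that are
fixed in advance. Other bidders may take some of a bidder's optimal items at or
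above their targets, and the targets must be chosen so that the resulting revenue
makes up for the loss. For subadditive valuations, finding such targets is the hard
step, and it is where~\cite{DKL20} is used.

We use no targets. Whatever the bidders do, the search for an item $e$ ends with
two prices $a_e$ and $b_e=2a_e$. Apart from the two ends of the search range,
\begin{center}
\emph{$e$ was sold at price $a_e$ in some round, and left unsold at price $b_e$ in
some round.}
\end{center}
The first fact bounds $\sum_e b_e$ by twice the total revenue of the trials. The
second says that a bidder who stayed out could have bought any item $e$ for $b_e$
by joining the right round. By subadditivity, the utilities that this bidder would
get in the different rounds add up to at least $v_i(S)-\sum_{e\in S}b_e$, for every
bundle $S$. Summing over the optimal bundles gives the result.

The ends of the range fit the same pattern once we regard the second-price auction
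that sets the scale as round $0$ of the search. If the highest bid for $M$ is
$\psi$, then the welfare of this round covers $\psi/m$ per item, and a newcomer
could have bought everything for $\psi$.

Besides the mechanism, we take two ideas from~\cite{AKS21}: comparing with the run
from which one bidder is absent, and using subadditivity to combine unsold items
from different rounds. Setting the scale from a sample of the bidders goes back
to~\cite{DNS06,Dob07}, and splitting welfare into utility and revenue is standard
for posted prices (see, e.g.,~\cite{FGL15}). What is new here is the use of the
search's own endpoints in place of target prices, together with the treatment of
round $0$.

\paragraph{Further Related Work.}
Rubinstein and Singla~\cite{RS26} recently gave a universally truthful
$O(\log\log m)$-approximation for XOS bidders, in which prices are learned by
regret minimization. On that subclass their ratio is better than ours, and we do
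not recover it. Their analysis works item by item with the additive clauses of an
XOS valuation, which a subadditive valuation need not have. For subadditive
valuations drawn from independent distributions, constant-factor online allocation
is possible~\cite{CC23}, even from a single sample of each
distribution~\cite{CD26}. These two results use distributional information, which
is not available in our setting.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
For a vector $\bp=(p_e)_{e\in M}$ and a bundle $S$, let
$\bp(S):=\sum_{e\in S}p_e$. We fix an optimal allocation
$(S_1^\star,\dots,S_n^\star)$ and write $\OPT:=\sum_i v_i(S_i^\star)$. We assume
$m\ge2$, as a second-price auction is optimal for a single item.

\subsection{Subadditive Valuations and Queries}

Every valuation $v\colon 2^M\to\mathbb{R}_{\ge0}$ in this paper is normalized
($v(\emptyset)=0$), monotone ($v(S)\le v(T)$ when $S\subseteq T$), and subadditive
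($v(S\cup T)\le v(S)+v(T)$).

A \emph{value query} asks for $v(S)$. A \emph{demand query} presents prices $\bp$
and asks for a bundle maximizing $v(S)-\bp(S)$. As usual, items are withheld by
pricing them at infinity, and each bidder breaks ties by an arbitrary fixed rule.

\subsection{Two Basic Auctions}

The mechanism is built from two standard auctions, each run on a set
$N'\subseteq N$ of bidders.

\begin{tcolorbox}
\underline{$\spa(N')$}\smallskip

Ask each $i\in N'$ for $v_i(M)$. The highest bidder, with ties broken by index,
receives $M$ and pays the highest of the other bids (zero if there are none). If
$N'$ is empty, nothing is sold.
\medskip

\underline{$\fpa(N',\bp)$}\smallskip

Start with all of $M$ unsold, and visit the bidders of $N'$ in order of index.
Bidder $i$ takes a bundle $A_i$ of unsold items that maximizes
$v_i(A_i)-\bp(A_i)$, and pays $\bp(A_i)$.
\end{tcolorbox}

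\paragraph{Utility and revenue.}
A bidder's \emph{utility} is the value received minus the payment, and the
\emph{revenue} is the sum of the payments. In both auctions, the utilities of
truthful bidders and all payments are nonnegative. Hence the total utility and the
revenue are each at most the welfare.

\section{The Interval Mechanism}\label{sec:mech}

Let $\beta:=\lceil\log_2\log_2m\rceil$, so that $2^{2^\beta}\ge m$. The mechanism
keeps a price interval $[a_e,b_e]$ for each item $e$ and halves it $\beta$ times on
a logarithmic scale. Each round is a trial on the full set of items. No items or
money change hands until the last step.

\begin{tcolorbox}
\underline{$\mech(N,M)$}
\begin{enumerate}[itemsep=2pt]
\item Give each bidder $i$ an independent uniform label
$r_i\in\{0,1,\dots,\beta,\bot\}$, and let $N_\ell:=\{i: r_i=\ell\}$. Bidders with
label $\bot$ take part in no round.
\item \emph{Round $0$.} Run $\spa(N_0)$, and let $\psi$ be the highest bid (zero if
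$N_0=\emptyset$). For every item $e$, set $a_e\leftarrow\psi/2^{2^\beta}$ and
$b_e\leftarrow\psi$.
\item \emph{Rounds $\ell=1,\dots,\beta$.}
\begin{enumerate}[topsep=0pt,itemsep=0pt]
\item Run $\fpa(N_\ell,\bp)$ with the prices $p_e:=\sqrt{a_eb_e}$.
\item For every item $e$, set $a_e\leftarrow p_e$ if $e$ was sold in this round,
and $b_e\leftarrow p_e$ if it was not.
\end{enumerate}
\item Draw $r^\star\in\{0,\dots,\beta\}$ uniformly and independently of the labels.
Output the allocation and the payments of round $r^\star$.
\end{enumerate}
\end{tcolorbox}

Replacing either endpoint by the geometric mean takes the square root of the ratio
between them. Thus $b_e=2^{2^{\beta-\ell}}a_e$ after round $\ell$ (trivially so if
$\psi=0$). In particular, at the end,
\begin{equation}\label{eq:gap}
b_e=2a_e\qquad\text{for every item } e.
\end{equation}

Every price has the form $\psi/2^j$ for an integer $0\le j\le2^\beta<2\log_2m$. So
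the mechanism runs in polynomial time, and it queries each bidder at most once.

For universal truthfulness, fix the labels and $r^\star$. A bidder with
$r_i\ne r^\star$ receives nothing and pays nothing, whatever they report. A bidder
with $r_i=r^\star=0$ is in a second-price auction. A bidder with $r_i=r^\star\ge1$
chooses among items and prices that were determined before their only query. In
each case an honest answer is a dominant strategy.

\begin{theorem}\label{thm:main}
For $m\ge2$ items and $n$ bidders with normalized, monotone, subadditive
valuations, $\mech$ is universally truthful, runs in polynomial time, and makes at
most $n$ value and demand queries in total. Its output satisfies
\[
\E[\Welfare]\;\ge\;\frac{\OPT}{3(\beta+1)(\beta+2)},
\qquad\text{where }\beta=\lceil\log_2\log_2m\rceil .
\]
\end{theorem}

Only the welfare bound remains to be proved.

\section{The Analysis}\label{sec:analysis}

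From now on, $\ba$ and $\bb$ denote the vectors of \emph{final} endpoints. Let $W$
be the sum of the welfares of rounds $0,\dots,\beta$. Let $\Util_i$ be the utility
of bidder $i$ in round $r_i$, whether or not that round is output, with $\Util_i=0$
if $r_i=\bot$. These quantities are nonnegative and are determined by the labels.
We have
\begin{equation}\label{eq:basic}
\sum_{i\in N}\Util_i\le W
\qquad\text{and}\qquad
\E[\Welfare]=\frac{\E[W]}{\beta+1}.
\end{equation}

We need two facts about $\bb$. The first comes from the rounds in which items were
sold, and the second from the rounds in which they were not.

\begin{proposition}\label{prop:sold}
For every choice of the labels, $\bb(M)\le2W$.
\end{proposition}

\begin{proposition}\label{prop:unsold}
For every bidder $i$ and every fixed bundle $S\subseteq M$,
\[
v_i(S)\;\le\;(\beta+2)\cdot\E\big[\Util_i+\bb(S)\big].
\]
\end{proposition}

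We first derive the theorem from them.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:unsold} with $S=S_i^\star$ and sum over $i$. The
optimal bundles are disjoint, so Proposition~\ref{prop:sold} and~\eqref{eq:basic}
give
\begin{align*}
\OPT\;&\le\;(\beta+2)\cdot\E\Big[\sum_{i\in N}\Util_i+\bb(M)\Big]\\
&\le\;3(\beta+2)\cdot\E[W]\;=\;3(\beta+1)(\beta+2)\cdot\E[\Welfare].\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sold}]
Either $a_e$ still has its initial value, which is at most $\psi/m$, or it is the
price paid for $e$ in one of the rounds $1,\dots,\beta$. Writing $\Rev_\ell$ for
the revenue of round $\ell$, we get
\[
\ba(M)\;\le\;\psi+\sum_{\ell=1}^{\beta}\Rev_\ell\;\le\;W,
\]
because round $0$ has welfare $\psi$ and round $\ell$ has welfare at least
$\Rev_\ell$. By~\eqref{eq:gap}, $\bb(M)=2\,\ba(M)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unsold}]
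Fix the labels $r_{-i}$ of the other bidders. For $\ell\in\{0,\dots,\beta\}$, let
$u_\ell$ be the value of $\Util_i$ when $r_i=\ell$. Call the run with $r_i=\bot$
the \emph{reference run}, and let $\psi^\bot$ and $\bb^\bot$ be its values of
$\psi$ and $\bb$. Partition $S$ into $S_0,\dots,S_\beta$ by placing $e$ in $S_\ell$
if round $\ell$ is the last round of the reference run that assigns a value to
$b_e$. We claim that
\begin{equation}\label{eq:round}
u_\ell\;\ge\;v_i(S_\ell)-\bb^\bot(S_\ell)\qquad\text{for }\ell=0,\dots,\beta.
\end{equation}
This is clear if $S_\ell$ is empty, so suppose that it is not.
\begin{itemize}
\item Let $\ell\ge1$. In round $\ell$ of the reference run, each $e\in S_\ell$ has
price $b_e^\bot$ and stays unsold. The run with $r_i=\ell$ agrees with the
reference run until bidder $i$'s turn in round $\ell$. At that moment, therefore,
all of $S_\ell$ is available to $i$ for the price $\bb^\bot(S_\ell)$.
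\item Let $\ell=0$. When $r_i=0$, the highest competing bid in the second-price
auction is $\psi^\bot$, so $u_0=\max\{v_i(M)-\psi^\bot,0\}$. Moreover,
$v_i(M)\ge v_i(S_0)$ and $\psi^\bot\le|S_0|\,\psi^\bot=\bb^\bot(S_0)$.
\end{itemize}
This proves~\eqref{eq:round}. Together with subadditivity, it yields
\[
v_i(S)\;\le\;\sum_{\ell=0}^{\beta}v_i(S_\ell)
\;\le\;\sum_{\ell=0}^{\beta}u_\ell+\bb^\bot(S)
\;\le\;(\beta+2)\cdot\E\big[\Util_i+\bb(S)\;\big|\;r_{-i}\big].
\]
For the last step, note that the $\beta+2$ values of $r_i$ are equally likely, and
that $\Util_i+\bb(S)$ is at least $u_\ell$ when $r_i=\ell$ and equals $\bb^\bot(S)$
when $r_i=\bot$. Averaging over $r_{-i}$ completes the proof.
\end{proof}

\section{Concluding Remarks and Open Problems}\label{sec:conc}

The binary search of~\cite{AKS21} produces the prices needed for its own analysis.
This removes the lemma of~\cite{DKL20} from the proof, and with it one factor of
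$\log\log m$ from the ratio. Subadditivity enters only once, in the inequality
$v_i(S)\le\sum_\ell v_i(S_\ell)$.

Two factors of $\log\log m$ remain in our bound. One arises because each bidder
attends at most one round, and the other because only one round is output. For XOS
bidders a single factor suffices~\cite{RS26}. Is there a universally truthful
$O(\log\log m)$-approximation for subadditive bidders with polynomially many value
and demand queries? The question in~\cite{AKS21} of whether a constant ratio is
possible also remains open, as far as we know.

{\small
\begin{thebibliography}{AKS21}

\bibitem[AKS21]{AKS21}
S.~Assadi, T.~Kesselheim, and S.~Singla.
Improved truthful mechanisms for subadditive combinatorial auctions: Breaking the
logarithmic barrier. In \emph{SODA}, 2021. arXiv:2010.01420.

\bibitem[AS19]{AS19}
S.~Assadi and S.~Singla.
Improved truthful mechanisms for combinatorial auctions with submodular bidders.
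In \emph{FOCS}, 2019. arXiv:1911.02716.

\bibitem[CC23]{CC23}
J.~Correa and A.~Cristi.
A constant factor prophet inequality for online combinatorial auctions.
In \emph{STOC}, 2023.

\bibitem[CD26]{CD26}
S.~Chawla and T.~Dang.
A constant-factor single-sample prophet inequality for subadditive valuations.
arXiv:2611.31685, 2026.

\bibitem[DKL20]{DKL20}
P.~D\"utting, T.~Kesselheim, and B.~Lucier.
An $O(\log\log m)$ prophet inequality for subadditive combinatorial auctions.
In \emph{FOCS}, 2020. arXiv:2004.09784.

\bibitem[DNS05]{DNS05}
S.~Dobzinski, N.~Nisan, and M.~Schapira.
Approximation algorithms for combinatorial auctions with complement-free bidders.
In \emph{STOC}, 2005.

\bibitem[DNS06]{DNS06}
S.~Dobzinski, N.~Nisan, and M.~Schapira.
Truthful randomized mechanisms for combinatorial auctions.
In \emph{STOC}, 2006.

\bibitem[Dob07]{Dob07}
S.~Dobzinski.
Two randomized mechanisms for combinatorial auctions.
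In \emph{APPROX}, 2007.

\bibitem[Dob16]{Dob16}
S.~Dobzinski.
Breaking the logarithmic barrier for truthful combinatorial auctions with
submodular bidders. In \emph{STOC}, 2016. arXiv:1602.05914.

\bibitem[Fei06]{Fei06}
U.~Feige.
On maximizing welfare when utility functions are subadditive.
In \emph{STOC}, 2006.

\bibitem[FGL15]{FGL15}
M.~Feldman, N.~Gravin, and B.~Lucier.
Combinatorial auctions via posted prices.
In \emph{SODA}, 2015. arXiv:1411.4916.

\bibitem[RS26]{RS26}
A.~Rubinstein and S.~Singla.
Improved combinatorial auctions with and without samples.
arXiv:2610.17517, 2026.

\end{thebibliography}
}

\end{document}
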